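# The number of clusters needed to round the continuous relaxation of semi-supervised clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Xia's continuous relaxation of semi-supervised $k$-means clustering is exact when there are no cannot-links. We determine how many clusters are needed to round it when cannot-links are present, the metric is Euclidean, and a proper $q$-coloring of the cannot-link graph is given. The number is $\lfloor 4k/3\rfloor$ for $q=2$, $\lfloor 7k/4\rfloor$ for $q=3$, and $q\lfloor k/2\rfloor+2(k \bmod 2)$ for $q\ge4$. With this many clusters, every fractional solution can be rounded at the loss of an absolute constant factor. With one cluster fewer and $k\ge3$, the loss is unbounded. For fixed $k\ge q+4$, under the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$, the same number is the threshold for constant-factor approximation by any polynomial-time algorithm.

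**Keywords** Semi-supervised clustering · Cannot-link constraints · Integrality gap · Bicriteria approximation · Hardness of approximation

## 1 Introduction

In clustering with instance-level constraints, a must-link requires two patterns to share a cluster, and a cannot-link requires them to be in different clusters. The task is to satisfy all constraints with $k$ clusters and to minimize the sum of square-errors (SSE). The must-links divide the patterns into closures, and the cannot-links form a graph on the closures. A feasible clustering is a proper coloring of this graph, so even feasibility is NP-complete (Davidson and Ravi 2005).

Most algorithms for the problem are heuristics or exact methods. Wagstaff et al. (2001) add the constraints to the $k$-means iteration, and Ren and Deng (2026) give a local search based on Kempe swaps. Xia (2008) relaxes the membership variables, proves that the resulting program is concave, and applies Tuy's cuts to it. Piccialli et al. (2022) solve the problem by branch-and-cut with semidefinite bounds.

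The approximation guarantees that we know for general $k$ assume that the cannot-links form disjoint cliques. Ding and Xu (2015) give an approximation scheme for this case when $k$ is fixed. Guo et al. (2025) and Jia et al. (2026) obtain constant factors for the $k$-center objective. When cannot-links overlap, a simple method is available if a proper coloring with $q$ colors is known. Clustering each color separately gives a constant factor with $qk$ clusters. We know of no earlier constant-factor guarantee for this setting with fewer clusters. Such colorings are easy to find for sparse constraints. One can take $q=2$ for bipartite graphs, $q=3$ if every subgraph has a vertex of degree at most two, and $q=\Delta+1$ for maximum degree $\Delta$.

Our starting point is Proposition 1 of Xia (2008), by which the relaxation has only integer vertices in the absence of cannot-links. Section 3.1 of that paper also announces a way to pass from a fractional solution to a better integer one when cannot-links are present. We show that this is impossible in general for every $k\ge3$, and we find how many extra clusters make it possible up to a constant factor. Define

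$$
\kappa_q(k)=\begin{cases}\lfloor 4k/3\rfloor & q=2,\\ \lfloor 7k/4\rfloor & q=3,\\ q\lfloor k/2\rfloor+2\,(k \bmod 2) & q\ge4.\end{cases}\tag{1}
$$

For the Euclidean metric, $k\ge3$, and a given proper $q$-coloring, we prove the following.

1. Any fractional solution with $k$ clusters can be rounded to a feasible clustering with at most $\kappa_q(k)$ clusters and at most 147 times its SSE (Theorem 1).
2. A feasible clustering with at most $\kappa_q(k)$ clusters can be computed in polynomial time, with SSE within a factor $O(1)$ of the relaxation for $q\le3$ and $O(k)$ for $q\ge4$ (Theorem 2).
3. With $\kappa_q(k)-1$ clusters the gap of the relaxation is unbounded, even on the line and without must-links (Theorem 3).
4. With $\kappa_q(k)-1$ clusters, any constant factor relative to the best $k$-clustering is NP-hard to achieve if $q=2$. Under the Unique Games Conjecture, the same holds for $q\ge3$ and $k\ge q+4$ (Theorem 4).

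A recent preprint (OpenAI 2026) gives a proof of the Unique Games Conjecture. We keep the conjecture as a stated hypothesis in the one place where it is used.

Several of our tools are borrowed. Greedy selection of small disjoint sets of centers is standard in facility location (Shmoys et al. 1997), as is rounding by a random threshold in cut problems. The routine of Sect. 4.1 resembles the greedy method of Mettu and Plaxton (2003). The conversion of a gap example into a hardness result follows Manokaran et al. (2008) and Kumar et al. (2011). Our contribution is the threshold (1), with the rounding, the algorithm and the examples that attain it.

Section 2 fixes the model. Section 3 gives the rounding, and Sect. 4 the algorithm. Section 5 contains the examples and the hardness results.

## 2 The mathematical model

This part recalls the two models of Xia (2008), with the Euclidean metric in every cluster. We write $[k]=\{1,\dots,k\}$.

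There are $n$ patterns in $\mathbb R^d$. Let $V$ be the set of must-link closures and $N=|V|$. Closure $v$ has size $r_v$ and centroid $\mathbf a_v$. Two closures are *adjacent* if a cannot-link joins them. We are given a coloring $\varphi:V\to[q]$, $q\ge2$, in which adjacent closures have different colors.

**The continuous relaxation.** A matrix $X=[x_{vj}]$ with $k$ columns is feasible if

$$
x_{vj}\ge0,\qquad \sum_{j=1}^k x_{vj}=1,\qquad x_{uj}+x_{vj}\le1\quad(u,v\text{ adjacent}).\tag{2}
$$

For centers $\mathbf c=(\mathbf c_1,\dots,\mathbf c_k)$, put

$$
\operatorname{cost}(X,\mathbf c)=\sum_{v}\sum_j r_vx_{vj}\|\mathbf a_v-\mathbf c_j\|^2,\qquad
\mathrm{SSE}(X)=\mathrm{SSE}_0+\min_{\mathbf c}\operatorname{cost}(X,\mathbf c).
$$

Here $\mathrm{SSE}_0$ is the total square-error of the closures about their own centroids. Let $\mathrm{REL}_k$ be the minimum of $\mathrm{SSE}(X)$ subject to (2).

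**The integer model.** A *feasible clustering* is an integer solution of (2), with empty clusters allowed. Let $\mathrm{OPT}_k$ be the least SSE of such a solution, or $\infty$ if there is none. Thus $\mathrm{REL}_k\le\mathrm{OPT}_k$.

The term $\mathrm{SSE}_0\ge0$ is common to all solutions, so an approximation factor proved without it also holds with it. In our examples it is zero. We therefore set $\mathrm{SSE}_0=0$.

We write $\kappa$ for $\kappa_q$ and use (1) for all integers $k\ge0$. The function $\kappa$ is nondecreasing and satisfies $\kappa(k)+\kappa(k')\le\kappa(k+k')$. Also

$$
\kappa(1)\ge1,\quad \kappa(2)=q,\quad \kappa(3)=q+2,\quad
\kappa(4)=\begin{cases}2q+1&q\le3,\\2q&q\ge4.\end{cases}\tag{3}
$$

## 3 The rounding

A cluster that accepts only one color can never violate a cannot-link. We will place such clusters near enough to every closure that may need one. Section 3.1 arranges the centers into small groups, Sect. 3.2 places the clusters, and Sect. 3.3 assigns the closures.

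Throughout this section, $P$ is a nonempty finite set of *sites*. Site $j$ has position $\mathbf c_j$, and positions may coincide. A subset $D\subseteq P$ is also given. For Theorem 1 the set $D$ is empty; the general case is needed in Sect. 4.

### 3.1 Units and groups

Let $d_{ij}=\|\mathbf c_i-\mathbf c_j\|$. Two sites $i,j$ form a *tight pair* if $d_{ij}<\min(d_{il},d_{jl})$ for every other site $l$. Distinct tight pairs are disjoint. A site in no tight pair is a *single*. The tight pairs and the singles are the *units*, and they partition $P$.

For each closure $v$, fix a site nearest to $\mathbf a_v$, and let $U_v$ be its unit. Let $\delta_v$ be the distance from $\mathbf a_v$ to the nearest site outside $U_v$, with $\delta_v=\infty$ if $U_v=P$.

A *group* is a union of three singles, of a tight pair and a single, or of two tight pairs. Scan the groups that are disjoint from $D$ in order of nondecreasing diameter. *Select* a group if it is disjoint from all groups selected before it.

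**Lemma 1** *Suppose $\delta_v<\infty$. Then all sites of $U_v$ are within $3\delta_v$ of $\mathbf a_v$. Moreover, either some site of $D$, or every site of some selected group, is within $7\delta_v$ of $\mathbf a_v$.*

*Proof* Write $\delta=\delta_v$. Let $j\in U_v$ be the nearest site, and let $l$ be a nearest site outside $U_v$. Then $d_{jl}\le2\delta$. If $j$ or $l$ lies in a tight pair, it is within $d_{jl}$ of its partner. This gives the first claim.

For the second claim we find a group $H$ and a number $\rho$ with two properties: every unit of $H$ has a site within $\rho$ of $\mathbf a_v$, and $\rho+\operatorname{diam}H\le7\delta$.

If $j$ or $l$ lies in a tight pair, let $H$ be the union of their two units. Then $\operatorname{diam}H\le6\delta$, and we take $\rho=\delta$.

Otherwise $j$ and $l$ are singles. Since $\{j,l\}$ is not tight, there are $i\in\{j,l\}$ and a third site $h$ with $d_{ih}\le2\delta$. If $h$ is a single, let $H=\{j,l,h\}$. If $h$ has a partner $h'$, then $d_{hh'}<d_{ih}$, and we let $H=\{i,h,h'\}$. In both cases $\operatorname{diam}H\le4\delta$, and we take $\rho=3\delta$.

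If $H$ meets $D$, we are done. If not, $H$ meets a selected group $H'$ with $\operatorname{diam}H'\le\operatorname{diam}H$. Both are unions of units, so they share a whole unit. Hence every site of $H'$ is within $\rho+\operatorname{diam}H$ of $\mathbf a_v$. □

### 3.2 Placing the clusters

The following sites are declared *full*:

- every site of $D$;
- one site in each selected group of three singles;
- one site of the tight pair in each selected group made of a tight pair and a single;
- if $q\le3$, one site in each selected group made of two tight pairs.

At a full site we place $q$ clusters, one *reserved* for each color. At every other site we place one *open* cluster.

A tight pair without a full site is *plain*. It gets two *shared colors*, one attached to each of its sites. At one of its sites we add $q-2$ clusters, reserved for the remaining colors. The shared colors are 1 and 2, with one exception. If $q\ge4$ and a selected group consists of two tight pairs, the second pair has shared colors 3 and 4.

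**Lemma 2** *The number of clusters is at most*

$$
q|D|+\kappa(|P|-|D|)\le\kappa(|P|+|D|).\tag{4}
$$

*If $\delta_v<\infty$, some cluster reserved for $\varphi(v)$ is within $7\delta_v$ of $\mathbf a_v$.*

*Proof* The sites of $D$ carry $q|D|$ clusters. Partition $P\setminus D$ into the selected groups, the plain pairs outside them, and the remaining individual sites. A selected group of three sites carries $q+2$ clusters. A selected group of four sites carries $2q+1$ clusters if $q\le3$, and $2q$ otherwise. A plain pair carries $q$ clusters, and a remaining site carries one. Both bounds in (4) now follow from (3) and superadditivity.

Each site of $D$ and each selected group carries a reserved cluster for every color. The last claim therefore follows from Lemma 1. □

### 3.3 Assigning the closures

A *partial assignment* for $(P,D)$ consists of numbers $y_{vj}\ge0$, for $v\in V$ and $j\in U_v$, such that

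- $s_v=1-\sum_{j\in U_v}y_{vj}$ is nonnegative, and is zero if $\delta_v=\infty$;
- $y_{uj}+y_{vj}\le1$ whenever $u,v$ are adjacent, $U_u=U_v$ and $j\in U_v\setminus D$.

With the convention $0\cdot\infty=0$, its cost is $\sum_vr_v\ell_v$, where

$$
\ell_v=\sum_{j\in U_v}y_{vj}\|\mathbf a_v-\mathbf c_j\|^2+s_v\delta_v^2 .
$$

**Rounding routine** Draw one number $\theta$ uniformly from $[1/3,2/3]$.

1. Suppose that $U_v=\{i,j\}$ is plain and $\varphi(v)$ is the shared color attached to $i$. Put $v$ in the open cluster at $i$ if $y_{vi}>\theta$. Put it in the open cluster at $j$ if $y_{vj}\ge1-\theta$.
2. Suppose that $v$ is not of the kind described in step 1. If some non-full site $j\in U_v$ has $y_{vj}>2/3$, put $v$ in the open cluster at $j$.
3. Put each closure $v$ that is still unassigned in the nearest cluster reserved for $\varphi(v)$.

**Lemma 3** *From a partial assignment of cost $\Phi$, one can compute in polynomial time a feasible clustering with $\mathrm{SSE}\le147\Phi$ whose number of clusters obeys (4).*

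*Proof* We first check the cannot-links. A reserved cluster contains only one color. Suppose that adjacent closures $u,v$ enter the open cluster at $j$. Then $U_u=U_v$ and $j\notin D$. If both enter in step 1, they have different shared colors, so one of $y_{uj},y_{vj}$ exceeds $\theta$ and the other is at least $1-\theta$. Otherwise one exceeds $2/3$ and the other is at least $1/3$. Either way $y_{uj}+y_{vj}>1$, a contradiction.

Next we show that step 3 finds a cluster whenever one is needed, and that the expected squared distance from $\mathbf a_v$ to the site of its cluster is at most $147\ell_v$. If $v$ enters the open cluster at $j$, then $y_{vj}\ge1/3$, so its squared distance is at most $3y_{vj}\|\mathbf a_v-\mathbf c_j\|^2$.

A closure of the kind in step 1 reaches step 3 exactly when $y_{vi}\le\theta<1-y_{vj}$. This has probability at most $3s_v$, and it is impossible if $\delta_v=\infty$. By Lemma 2, the expected squared distance is at most

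$$
3\sum_{j\in U_v}y_{vj}\|\mathbf a_v-\mathbf c_j\|^2+3s_v\cdot49\delta_v^2\le147\ell_v .
$$

For a closure of the kind in step 2 that reaches step 3, there are three cases.

*Case 1* All sites of $U_v$ are full. Then $v$ goes to a nearest site, at squared distance at most $\ell_v$.

*Case 2* $U_v$ is a non-full single. Then $s_v\ge1/3$, so $\delta_v<\infty$, and the squared distance is at most $49\delta_v^2\le147\ell_v$.

*Case 3* $U_v=\{i,j\}$, where $i$ carries a cluster reserved for $\varphi(v)$ and $j$ is not full. This covers a pair with exactly one full site, and a plain pair for which $\varphi(v)$ is not shared. Since $y_{vj}\le2/3$, we have $y_{vi}+s_v\ge1/3$. Also $\|\mathbf a_v-\mathbf c_i\|\le3\delta_v$ by Lemma 1. Hence $\|\mathbf a_v-\mathbf c_i\|^2\le27\ell_v$.

Replacing the sites by the cluster centroids does not increase the cost, so the expected SSE is at most $147\Phi$. The outcome changes at no more than $2N$ values of $\theta$. We can therefore list all outcomes and keep the best. □

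**Theorem 1** *Given a proper $q$-coloring and a feasible solution $X$ of (2), one can compute in polynomial time a feasible clustering with at most $\kappa_q(k)$ clusters and SSE at most $147\,\mathrm{SSE}(X)$. In particular, $\mathrm{OPT}_{\kappa_q(k)}\le147\,\mathrm{REL}_k$.*

*Proof* Take $P=[k]$, with optimal centers for $X$ as positions, and $D=\emptyset$. Put $y_{vj}=x_{vj}$ for $j\in U_v$. Every site outside $U_v$ is at distance at least $\delta_v$ from $\mathbf a_v$, so $\ell_v\le\sum_jx_{vj}\|\mathbf a_v-\mathbf c_j\|^2$. Now apply Lemma 3. □

## 4 The algorithm

The relaxation contains ordinary $k$-means, so we cannot expect to solve it in polynomial time. However, once the sites are known, the cost of a partial assignment separates over the units. Section 4.1 finds sites, almost all of which are needed by an optimal fractional solution. Section 4.2 then optimizes over $D$.

Let $k\ge2$. Put $R=\mathrm{REL}_k=\operatorname{cost}(X^*,\mathbf c^*)$ for an optimal pair $(X^*,\mathbf c^*)$.

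### 4.1 Finding the sites

Without the cannot-links, the $k$-means optimum of the weighted points $\mathbf a_v$ is at most $R$. Ordinary $k$-means has a polynomial-time $\alpha$-approximation for an absolute constant $\alpha$ (Jain and Vazirani 2001). It gives a set $P_0$ of at most $k$ distinct points with $\sum_vr_v\operatorname{dist}(\mathbf a_v,P_0)^2\le\alpha R$.

Attach each closure to a nearest point of $P_0$. Let $n_p$ be the total size attached to $p$, and discard the points with $n_p=0$. With $\beta=2\alpha+2$, the triangle inequality gives

$$
\sum_{p\in P_0}n_p\min_j\|p-\mathbf c_j^*\|^2\le\beta R.\tag{5}
$$

**Thinning routine** If $|P_0|=1$, stop. Otherwise let $\lambda_0=\frac12\min_{p\ne p'}n_p\|p-p'\|^2$ and $\lambda_i=4^i\lambda_0$. In phase $i=1,2,\dots$, scan the remaining points in a fixed order of nonincreasing $n_p$. Delete $p$ if some earlier point $p'$ that is still present satisfies $n_p\|p-p'\|^2\le\lambda_i$. Stop when one point remains.

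The number of phases is polynomial in the input size. Let $P_t$ be the set left after $t$ deletions, for $0\le t\le T=|P_0|-1$. Let $\pi_t(j)$ be a point of $P_t$ nearest to $\mathbf c_j^*$.

**Lemma 4** *For every $\varepsilon\in(0,1]$ there is an index $t$ such that at most $\varepsilon t$ points of $P_t$ lie outside the image of $\pi_t$, and*

$$
\sum_vr_v\operatorname{dist}(\mathbf a_v,P_t)^2\le(2\alpha+256\beta/\varepsilon)R.\tag{6}
$$

*Proof* Let $\mu_t$ be the value $\lambda_i$ of the phase in which deletion number $t$ occurs. Choose the least $t<T$ with $(t+1)\mu_{t+1}\ge32\beta R/\varepsilon$. If there is none, choose $t=T$.

Inequality (6) is clear for $t=0$. If $t\ge1$, then $t\mu_t<32\beta R/\varepsilon$. A point $p$ deleted in phase $i$ is within $\sqrt{\lambda_i/n_p}$ of a point $p'$ that survives phase $i$ and has $n_{p'}\ge n_p$. Follow these links from $p\in P_0\setminus P_t$ until $P_t$ is reached. The phases strictly increase along the way, so

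$$
\operatorname{dist}(p,P_t)\le\sqrt{\mu_t/n_p}\,\bigl(1+\tfrac12+\tfrac14+\cdots\bigr)=2\sqrt{\mu_t/n_p}.
$$

Thus $\sum_pn_p\operatorname{dist}(p,P_t)^2\le4t\mu_t$. The left side of (6) is then at most $2\alpha R+8t\mu_t$, as required.

Let $z$ be the number of points of $P_t$ outside the image of $\pi_t$. If $t=T$, then $z=0$. If $t<T$, all points of $P_t$ were present at the start of the phase with value $\mu_{t+1}$. Hence $n_p\|p-p'\|^2>\mu_{t+1}/4$ for all distinct $p,p'\in P_t$.

A point $p$ outside the image satisfies $\|p-\mathbf c_j^*\|\ge\frac12\|p-\pi_t(j)\|$ for every $j$. It therefore contributes more than $\mu_{t+1}/16$ to (5). Consequently

$$
z\le16\beta R/\mu_{t+1}\le\varepsilon(t+1)/2 .
$$

This is at most $\varepsilon t$ for $t\ge1$, and it forces $z=0$ for $t=0$. □

### 4.2 The approximation guarantee

**Theorem 2** *There is an absolute constant $C$ with the following property. Given $k\ge2$ and an instance with a proper $q$-coloring, one can compute, in time polynomial in the input size, $k$ and $q$, a feasible clustering with*

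1. *at most $\kappa_q(k)$ clusters and $\mathrm{SSE}\le C\,\mathrm{REL}_k$, if $q\in\{2,3\}$;*
2. *at most $\kappa_q(k+\lfloor\varepsilon k\rfloor)$ clusters and $\mathrm{SSE}\le(C/\varepsilon)\,\mathrm{REL}_k$, for any $q$ and any given $\varepsilon\in(0,1]$.*

*In particular, $\varepsilon=1/(k+1)$ gives at most $\kappa_q(k)$ clusters and the factor $C(k+1)$ for every $q$.*

*Proof* For each $t$, we find a set $D\subseteq P_t$ and a partial assignment for $(P_t,D)$ of least cost, subject to

$$
|P_t|+|D|\le k+\varepsilon t.\tag{7}
$$

The units and the numbers $\delta_v$ do not depend on $D$. For each unit $U$, and each of the at most four choices of $D\cap U$, a linear program optimizes over the closures with $U_v=U$. An infeasible program has value $\infty$. A dynamic program over the units, which records $|D|$, combines these solutions. We take the best $t$ and round by Lemma 3.

To bound the cost, consider the index $t$ of Lemma 4. Let $D$ consist of the points with at least two preimages under $\pi_t$. Counting preimages gives $|P_t|-\varepsilon t+|D|\le k$, which is (7). For $p\in U_v$, put $y_{vp}=\sum_{j:\pi_t(j)=p}x^*_{vj}$. This is a partial assignment, because a point outside $D$ has at most one preimage. We have

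$$
\|\mathbf a_v-\pi_t(j)\|\le2\|\mathbf a_v-\mathbf c_j^*\|+\operatorname{dist}(\mathbf a_v,P_t).
$$

By (6), the cost of the partial assignment is at most $8R+2(2\alpha+256\beta/\varepsilon)R$. Together with (4) and (7), this proves the second claim.

For the first claim take $\varepsilon=1/3$. Let $b=4/3$ if $q=2$, and $b=7/4$ if $q=3$. By (4), (7) and $|P_t|\le k-t$, the number of clusters is at most

$$
\begin{aligned}
q|D|+b(|P_t|-|D|)&=(q-b)(|P_t|+|D|)+(2b-q)|P_t|\\
&\le bk+t\left[\tfrac13(q-b)-(2b-q)\right].
\end{aligned}
$$

The bracket equals $-4/9$ for $q=2$ and $-1/12$ for $q=3$. So there are at most $\lfloor bk\rfloor=\kappa(k)$ clusters. □

## 5 Worst-case examples

This part shows that $\kappa(k)$ cannot be lowered by one. Section 5.1 treats the relaxation, and Sect. 5.2 treats arbitrary polynomial-time algorithms. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$ and $q$.

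All examples lie on the line, and each closure consists of coincident patterns. A cluster that contains closures $u$ and $v$ has square-error at least

$$
\tfrac12\min(r_u,r_v)\,\|\mathbf a_u-\mathbf a_v\|^2.\tag{8}
$$

**Remark 1** The must-links in such an example can be removed. To do so, cannot-link every pattern of $u$ to every pattern of $v$ whenever $u,v$ are adjacent, and drop the must-links. This does not increase $\mathrm{REL}_k$, and it leaves every $\mathrm{OPT}_K$ unchanged. Indeed, given a feasible clustering and its centroids, we can move all patterns of a former closure to the nearest of the clusters they occupy. The move preserves feasibility and does not increase the cost.

### 5.1 The gap of the relaxation

Fix an integer $m\ge2$. Call a feasible clustering *cheap* if its SSE is less than $m^4/2$. An *$(s,b)$-block* is a properly $q$-colored instance with $O(m^4)$ patterns such that

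- some fractional solution with $s$ centers has cost $O(m^3)$;
- every cheap clustering has at least $b$ nonempty clusters.

A single pattern is a $(1,1)$-block. A set of $q$ coincident, pairwise cannot-linked patterns is a $(2,q)$-block: give each pattern the row $(\frac12,\frac12)$.

**Proposition 1** *For every $q\ge2$ there is a $(3,q+2)$-block.*

*Proof* Put the centers at $1,2,3$. For each color $\gamma\in[q]$ and each $j\in[3]$, take two closures of color $\gamma$.

- The closure $h_{\gamma,j}$ has size $m^4$ and position $j$. It is assigned entirely to center $j$.
- The closure $l_{\gamma,j}$ has size 1 and position 2. It is assigned in equal halves to the two centers other than $j$.

For $\gamma\ne\gamma'$, make $l_{\gamma,j}$ adjacent to $h_{\gamma',j}$ and to every $l_{\gamma',j'}$. The fractional solution satisfies (2) and costs at most $3q$.

Suppose that a cheap clustering has at most $q+1$ clusters. Let $S_\gamma$ be the set of clusters used by $l_{\gamma,1},l_{\gamma,2},l_{\gamma,3}$. These $q$ sets are nonempty and disjoint. So there is a color $\gamma'$ such that $|S_\gamma|=1$ for all $\gamma\ne\gamma'$. None of these $q-1$ clusters can contain any $h_{\gamma',j}$. Hence two of $h_{\gamma',1},h_{\gamma',2},h_{\gamma',3}$ share a cluster, and by (8) the clustering is not cheap. □

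For $q=3$, these blocks give only the ratio $5/3$. The next block reaches $7/4$. In it, the fractional memberships change gradually along a chain, while an integer solution confined to three clusters cannot change at all.

**Proposition 2** *For $q=3$ there is a $(4,7)$-block.*

*Proof* Let $\eta=1/(2m+2)$, and put the centers at $0,1,m+1,m+2$. For each $\gamma\in[3]$, take the following closures of color $\gamma$.

| Closure | Range of $i$ | Row of $X$ |
|---|---|---|
| $u_{\gamma,i}$ | $-m,\dots,m$ | $(\frac12+i\eta,\ \frac12-i\eta,\ 0,\ 0)$ |
| $z_{\gamma,i}$ | $-m,\dots,m$ | $(\frac12+(i-1)\eta,\ \frac12-(i+1)\eta,\ \eta,\ \eta)$ |
| $g_{\gamma,i}$ | $-m,0,m$ | $(0,\ 0,\ \frac12+i\eta,\ \frac12-i\eta)$ |

The closure $u_{\gamma,i}$ has size $m^4$ if $i=\pm m$, and size $m^2$ otherwise. Its position is 1 if $i=-m$, and 0 otherwise. The closure $g_{\gamma,i}$ has the same size as $u_{\gamma,i}$ and lies $m+1$ to its right. Each $z_{\gamma,i}$ has size 1 and position 0.

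For all $\gamma\ne\gamma'$, the following closures are adjacent:

- $u_{\gamma,i}$ and $u_{\gamma',-i}$;
- $z_{\gamma,i}$ and $u_{\gamma',i'}$, whenever $|i+i'|\le1$;
- $g_{\gamma,0}$ and $g_{\gamma',0}$;
- $z_{\gamma,i}$ and $g_{\gamma',i'}$, for all $i,i'$.

Since $(m+1)\eta=\frac12$, the rows satisfy (2). Each of the twelve closures of size $m^4$ costs $m^4\eta<m^3$. Each of the other $O(m)$ closures costs $O(m^2)$. So the total cost is $O(m^3)$.

Suppose that a cheap clustering has at most six clusters. By (8), no $u$-closure shares a cluster with a $g$-closure. Also $u_{\gamma,m}$ is separated from $u_{\gamma,-m}$, and $g_{\gamma,m}$ from $g_{\gamma,-m}$.

Let $A_\gamma$ be the cluster of $u_{\gamma,0}$ and $B_\gamma$ that of $g_{\gamma,0}$. These six clusters are distinct, so there are no others. Every $u$-closure lies in an $A$-cluster, and every $g$-closure lies in a $B$-cluster.

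Say that color $\gamma$ *escapes* if some $z_{\gamma,i}$ lies in a $B$-cluster. That cluster must be $B_\gamma$, since $z_{\gamma,i}$ is adjacent to $g_{\gamma',0}$ for $\gamma'\ne\gamma$. If two colors escape, say 1 and 2, then both $g_{3,m}$ and $g_{3,-m}$ are forced into $B_3$. This is impossible. Hence two colors do not escape, and by symmetry we may take them to be 1 and 2.

We show by induction on $i=0,\dots,m$ that $u_{\gamma,i}$ and $u_{\gamma,-i}$ lie in $A_\gamma$ for every $\gamma$. This holds for $i=0$. Assume it for some $i<m$.

- The closure $z_{1,\pm i}$ lies in an $A$-cluster and is adjacent to $u_{2,\mp i}$ and $u_{3,\mp i}$. So it lies in $A_1$. Likewise $z_{2,\pm i}$ lies in $A_2$.
- The closure $u_{3,\pm(i+1)}$ is adjacent to $z_{1,\mp i}$ and $z_{2,\mp i}$. So it lies in $A_3$.
- The closure $u_{1,\pm(i+1)}$ is adjacent to $z_{2,\mp i}$ and $u_{3,\mp(i+1)}$. So it lies in $A_1$. Likewise $u_{2,\pm(i+1)}$ lies in $A_2$.

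For $i=m$, both $u_{1,m}$ and $u_{1,-m}$ lie in $A_1$, a contradiction. □

**Theorem 3** *Let $q\ge2$ and $k\ge3$. For every $m\ge2$ there is a properly $q$-colored instance on the line, without must-links, such that*

$$
n=O(m^4),\qquad \mathrm{REL}_k=O(m^3),\qquad \mathrm{OPT}_{\kappa_q(k)-1}\ge m^4/2 .
$$

*Proof* Choose blocks whose values $s$ add up to $k$ and whose values $b$ add up to $\kappa(k)$.

- For $q=2$, use $\lfloor k/3\rfloor$ blocks with $s=3$, and $k\bmod3$ blocks with $s=1$.
- For $q=3$, use $\lfloor k/4\rfloor$ blocks with $s=4$, and one block with $s=k\bmod4$ if this is nonzero.
- For $q\ge4$, use one block with $s=3$ if $k$ is odd, and blocks with $s=2$ for the rest.

Translate the blocks to mutual distance at least $m^2$, with no cannot-links between them. Their fractional solutions combine into one with $k$ centers and cost $O(m^3)$. By (8), no cluster of a cheap clustering meets two blocks. So a cheap clustering has at least $\kappa(k)$ clusters. Remark 1 removes the must-links. □

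### 5.2 Complexity

We use three known statements.

**Precoloring extension.** Given a bipartite graph and three of its vertices, it is NP-complete to decide whether some proper 3-coloring gives these vertices three different colors (Bodlaender et al. 1994).

**Unique games.** A unique game has a bipartite graph with sides $S$ and $W$, in which all vertices of $W$ have the same degree, and a permutation $\pi_e$ of $[L]$ for each edge $e$. A labeling $\Lambda:S\cup W\to[L]$ satisfies $e=(s,w)$ if $\Lambda(w)=\pi_e(\Lambda(s))$. The Unique Games Conjecture (Khot 2002) has the following equivalent form (Khot and Regev 2008). For every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish two cases.

- *Yes:* some labeling satisfies every edge incident to a set of at least $(1-\zeta)|W|$ vertices of $W$.
- *No:* no labeling satisfies more than a fraction $\zeta$ of the edges.

**Influences.** Let $f=\sum_{I\subseteq[L]}f_I$ be the Efron–Stein decomposition of a function on a finite product probability space. Put $\operatorname{Inf}_i^{\le h}(f)=\sum_{I\ni i,\,|I|\le h}\|f_I\|_2^2$. This quantity is convex in $f$. If $f$ takes values in $[0,1]$, it is at most 1, and its sum over $i$ is at most $h$. The next lemma follows from Lemma 2.9, Theorem 6.3 and Lemma 6.6 of Mossel (2010); see also Lee (2017, Theorem 2.1 and Lemma 3.2 of the arXiv version).

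**Lemma 5** (Mossel 2010) *Let $\Omega$ be finite. Let $\mu$ be a distribution on $\Omega\times\Omega$ whose support is a connected bipartite graph on two copies of $\Omega$. For every $K\ge1$ there are $\tau>0$ and $h$ such that the following holds for all $L$. Let $(Y,Y')\sim\mu^{\otimes L}$ and $f,f':\Omega^L\to[0,1]$. If $\mathbb Ef(Y)\ge1/K$, $\mathbb Ef'(Y')\ge1/K$ and $\mathbb E[f(Y)f'(Y')]=0$, then $\operatorname{Inf}_i^{\le h}(f)\ge\tau$ for some $i$.*

**Theorem 4** *Fix $q$ and $k$. Consider instances on the line, without must-links, that are given with a proper $q$-coloring. It is NP-hard to find a feasible clustering with at most $\kappa_q(k)-1$ clusters and $\mathrm{SSE}\le\Gamma\cdot\mathrm{OPT}_k$ in each of these cases:*

1. *$q=2$, $k\ge3$, and $\Gamma=n^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$;*
2. *$q\ge3$, $k\ge q+4$, and $\Gamma$ is any constant, assuming the Unique Games Conjecture.*

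*Proof* Put $K=\kappa(k)-1$. By Remark 1 we may use closures of coincident patterns.

*Case 1.* Take an instance of precoloring extension with $N_0$ vertices, and let $M=\lceil(4k^2N_0)^{1/\varepsilon}\rceil$. Turn the three special vertices into closures of size $M$ at positions $1,2,3$. Turn every other vertex into a single pattern at position 2. The edges become cannot-links. Take $\lfloor k/3\rfloor$ copies of this instance and $k\bmod3$ isolated patterns, at mutual distance at least $M$. Then $n\le2kM$.

If the required coloring exists, then $\mathrm{OPT}_k\le kN_0$. If it does not, then by (8) a clustering with SSE below $M/2$ needs four clusters for each copy, and hence $\kappa(k)$ clusters in all. So $\mathrm{OPT}_K\ge M/2$. Since $n^{1-\varepsilon}kN_0<M/2$, the claim follows.

*Case 2.* Start from the instance in the proof of Theorem 3, before the must-links are removed. Let $V$ be its set of $N$ closures, and let $(X,\mathbf c)$ be its fractional solution. The integer $m$ is a large constant. Put $Z=\sum_vr_v\max_j\|\mathbf a_v-\mathbf c_j\|^2$.

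For each block, choose a set of three or four indices in $[k]$ that contains the indices of its centers. Let $\Omega_v$ be the set chosen for the block of $v$. Since $k-4\ge q$, we can choose $\psi(v)\in[k]\setminus\Omega_v$ so that adjacent closures get different values.

Fix a rational $\xi\in(0,1)$ with $\xi Z\le1$. Let $\nu_v$ be the mixture of row $v$ of $X$, with weight $1-\xi$, and the uniform distribution on $\Omega_v$, with weight $\xi$.

For adjacent $u,v$, the two rows of $X$ have a coupling supported on pairs of distinct indices. Indeed, Hall's condition for such a coupling is trivial for sets of two or more indices, and for a single index it is the last constraint in (2). Mix this coupling with the uniform distribution on ordered pairs of distinct elements of $\Omega_v$, giving the latter weight $\xi$. The result $\mu_{uv}$ has marginals $\nu_u$ and $\nu_v$. Its support consists of all pairs of distinct elements of $\Omega_v$, and is connected because $|\Omega_v|\ge3$. Choose $\tau$ and $h$ so that Lemma 5 holds for all the finitely many $\mu_{uv}$. Then choose

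$$
0<\zeta<\min\left(\frac1Z,\ \frac{\tau^2}{8NKh}\right).
$$

*The reduction.* Given a unique game, create a closure $(w,v,y)$ for each $w\in W$, $v\in V$ and $y\in\Omega_v^L$. It has position $\mathbf a_v$, color $\varphi(v)$, and size $r_v\nu_v^{\otimes L}(y)/|W|$. A common scaling turns these sizes into integers bounded by a constant, and does not affect ratios of SSE.

For an edge $e$, define $y^e$ by $y^e_{\pi_e(i)}=y_i$. Make $(w,u,y^e)$ adjacent to $(w',v,(y')^{e'})$ whenever

- $e=(s,w)$ and $e'=(s,w')$ have the same endpoint $s$;
- $u$ and $v$ are adjacent;
- $y_i\ne y'_i$ for every $i$.

The new instance has polynomial size and is properly $q$-colored.

*The Yes case.* Let $\Lambda$ be the labeling. If all edges at $w$ are satisfied, put $(w,v,y)$ in cluster $y_{\Lambda(w)}$. Otherwise put it in cluster $\psi(v)$.

Two adjacent closures of the first kind receive the different clusters $y_{\Lambda(s)}$ and $y'_{\Lambda(s)}$. All other adjacent pairs are separated by the choice of $\psi$. Using the centers $\mathbf c$, we get

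$$
\mathrm{OPT}_k\le\operatorname{cost}(X,\mathbf c)+\xi Z+\zeta Z=O(m^3).
$$

*The No case.* Take any feasible clustering with $K$ clusters, and let $\mathbf c'_1,\dots,\mathbf c'_K$ be optimal centers for it. Let $F_{w,v,j}(y)$ be the indicator that $(w,v,y)$ lies in cluster $j$. Let $f_{s,v,j}(y)$ be the average of $F_{w,v,j}(y^e)$ over the edges $e=(s,w)$ at $s$. Let $\bar f_{s,v,j}$ be its mean under $\nu_v^{\otimes L}$. If $s$ is the endpoint of a uniformly random edge, then

$$
\mathrm{SSE}=\mathbb E_s\sum_v\sum_{j=1}^Kr_v\,\bar f_{s,v,j}\,\|\mathbf a_v-\mathbf c'_j\|^2.\tag{9}
$$

For each $s$ and $v$, choose $j=\sigma_s(v)$ with $\bar f_{s,v,j}\ge1/K$. Call $s$ *good* if $\sigma_s$ is a feasible clustering of $V$, and *bad* otherwise. For a good $s$, Theorem 3 shows that the double sum in (9) is at least $m^4/(2K)$.

For a bad $s$, there are adjacent $u,v$ with $\sigma_s(u)=\sigma_s(v)=j$. Feasibility of the given clustering implies $f_{s,u,j}(y)f_{s,v,j}(y')=0$ whenever $y$ and $y'$ differ in every coordinate. Lemma 5 gives an $i$ with $\operatorname{Inf}_i^{\le h}(f_{s,u,j})\ge\tau$. Label $s$ with this $i$. By convexity, at least a fraction $\tau/2$ of the edges $e=(s,w)$ satisfy

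$$
\operatorname{Inf}_{\pi_e(i)}^{\le h}(F_{w,u,j})\ge\tau/2 .
$$

For each $w$, at most $2NKh/\tau$ labels have such an influence on some $F_{w,v,j}$. Give $w$ one of them uniformly at random, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\Pr[s\text{ is bad}]\cdot\tau^2/(4NKh)$. This is at most $\zeta$, so $s$ is bad with probability less than $1/2$. By (9),

$$
\mathrm{OPT}_K\ge m^4/(4K).
$$

The bounds in the two cases differ by a factor $\Omega(m)$, which exceeds $\Gamma$ when $m$ is large. □

**Conclusion** For Euclidean instances with a proper $q$-coloring and $k\ge3$, the least number of clusters that keeps the gap of Xia's relaxation bounded is $\kappa_q(k)$. Under the hypotheses of Theorem 4, no polynomial-time method achieves a constant factor with fewer clusters, unless $\mathrm P=\mathrm{NP}$. Two cases remain open. For $q\ge4$, we do not know whether the factor $O(k)$ in Theorem 2 can be made an absolute constant while keeping $\kappa_q(k)$ clusters and polynomial time. For $q\ge3$, our hardness proof does not cover $q\le k<q+4$.
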